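\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,latexsym,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent {\bf Proof \ }}{\hfill ~$\dashv$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\m}{{\mathcal M}}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\tr}[1]{\|#1\|}

\begin{document}
\title{Completeness of $APAL$ without a complexity measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinitary axiomatization of arbitrary public announcement logic $APAL$, with countably many atoms and agents, is proved complete by ordinary structural induction. The proof is self-contained, and needs neither a complexity measure on formulas nor the axiom for composing announcements.
\end{abstract}

\section{Introduction}

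Arbitrary public announcement logic ($APAL$) adds to Plaza's logic of public announcements \cite{plaza} an operator $\Box$, read ``after every announcement of an epistemic formula''. Balbiani et al.\ \cite{apal} introduced it and axiomatized it with an infinitary rule. Their Truth Lemma speaks of the canonical model after a finite sequence of announcements. Its proof had a gap, which Balbiani \cite{repair} closed by measuring the complexity of the sequence together with that of the formula.

Balbiani and van Ditmarsch \cite{simple} then dispensed with the sequences. Theirs is the simplest earlier proof known to us, and its method is the usual one for related logics \cite{boolean,positive,topological,coalition}. It stays in the canonical model, and evaluates $[\phi]\psi$ by rewriting it according to the shape of $\psi$. Rewriting does not lead to subformulas, so the induction runs along a specially designed order, which combines the nesting depth of $\Box$ with a weighted length. This takes a table of fifteen inequalities, an induction with thirteen cases, and the validity of the six reduction axioms.\footnote{The order is delicate. In the arXiv version of \cite{simple}, whose numbering we follow, the depth of $[\phi]\psi$ is the maximum of the depths of $\phi$ and $\psi$. The induction needs $[\Box p][p]p$ to precede $[\Box p]\Box p$, but both have depth $1$, and their weighted lengths are $14$ and $8$. The known remedy is to take the sum of the depths.}

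We show that no rewriting is needed. Say that a model is \emph{labelled} if each world carries a maximal consistent theory, and these theories treat atoms and knowledge as the model does. The canonical model is labelled, each world by itself. Now, in any labelled model, keep the worlds whose label contains $\phi$, and replace each label $x$ by $\{\psi : [\phi]\psi\in x\}$. The result is again a labelled model. So we prove the Truth Lemma for all labelled models at once. The case $[\phi]\psi$ then follows from the induction hypotheses for $\phi$ and for $\psi$, whatever the shape of $\psi$, and there is just one case for each construct of the language. The order and its inequalities disappear, we never need the validity of an axiom, and four axioms and one rule are not used at all.

Most of the ingredients have a history. Section~\ref{sec.canonical} is standard: it reproves material from \cite{apal}, by the method for countably many infinitary rules found in Goldblatt \cite{goldblatt} and Segerberg \cite{segerberg}. The idea that the Truth Lemma should also cover updated models is that of \cite{apal,repair}. The syntactic facts behind our Update Lemma are essentially Lemmas~8 and~10 of \cite{simple}, which are not used in the completeness proof given there. For the logic without $\Box$, Wang and Cao \cite{wangcao} already avoid rewriting, by treating announcements as transitions between maximal consistent sets and comparing these transitions with real updates. They also show that in that logic distribution and necessitation for announcements can replace the composition axiom. Finally, labelled models are a variant of the familiar Hintikka structures; compare the pseudo-models used for Boolean announcements in \cite{satisfiability}. Our contribution is to take the class of labelled models, closed under updates, as the invariant of the induction for $APAL$.

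\section{Syntax}

Sections~2 to~4 recall the logic, in the notation of \cite{simple}. Fix countable sets $Atm$ of atoms and $Agt$ of agents.

\begin{definition}[Language]
With $p\in Atm$ and $a\in Agt$, formulas are generated by
\[ \phi ::= p \mid \bot \mid \neg\phi \mid (\phi\vee\phi) \mid K_a\phi \mid [\phi]\phi \mid \Box\phi . \]
A formula built with the first five constructs only is called \emph{epistemic}.
\end{definition}
The letter $\theta$ always stands for an epistemic formula. The connectives $\imp$ and $\eq$ are the customary abbreviations.

\begin{definition}[Necessity form]
With $\sharp$ a fresh symbol and $\phi$ a formula, necessity forms are generated by
\[ \xi ::= \sharp \mid (\phi\imp\xi) \mid K_a\xi \mid [\phi]\xi . \]
We write $\xi(\psi)$ for the formula obtained by putting $\psi$ in place of the one occurrence of $\sharp$ in $\xi$.
\end{definition}

\section{Semantics}

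\begin{definition}[Model]
A model is a triple $\m=(W,R,V)$, where $W$ is a set of worlds, $R_a$ is an equivalence relation on $W$ for each agent $a$, and $V(p)\subseteq W$ for each atom $p$.
\end{definition}
For convenience we allow $W$ to be empty. This has no effect on validity or entailment.

\begin{definition}[Semantics]
The truth set $\tr{\phi}^\m\subseteq W$ is given by
\[ \begin{array}{rcl}
\tr{p}^\m &=& V(p), \\
\tr{\bot}^\m &=& \emptyset, \\
\tr{\neg\phi}^\m &=& W\setminus\tr{\phi}^\m, \\
\tr{\phi\vee\psi}^\m &=& \tr{\phi}^\m\cup\tr{\psi}^\m, \\
\tr{K_a\phi}^\m &=& \{w\in W : v\in\tr{\phi}^\m \text{ whenever } wR_av\}, \\
\tr{[\phi]\psi}^\m &=& (W\setminus\tr{\phi}^\m)\cup\tr{\psi}^{\m^\phi}, \\
\tr{\Box\psi}^\m &=& \bigcap_{\theta \text{ epistemic}} \tr{[\theta]\psi}^\m,
\end{array} \]
where $\m^\phi$ is obtained by restricting the worlds, relations and valuation of $\m$ to $\tr{\phi}^\m$. A set $\Gamma$ of formulas \emph{entails} $\phi$ if, in every model, $\phi$ is true at each world where all members of $\Gamma$ are true. A formula is \emph{valid} if the empty set entails it.
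\end{definition}
These clauses are a structural recursion over all models at once, carried out first for the epistemic formulas and then for all formulas. Our proof of the Truth Lemma will have the same shape.

\section{Axiomatization}

\begin{definition}[Axiomatization]
$APAL$ is the smallest set of formulas that contains the following axioms and is closed under the following rules.
\[ \begin{array}{ll}
(A0) & \text{instances of propositional tautologies} \\
(A1) & K_a(\phi\imp\psi)\imp(K_a\phi\imp K_a\psi) \\
(A2) & [\phi](\psi\imp\chi)\imp([\phi]\psi\imp[\phi]\chi) \\
(A3)^* & \Box(\phi\imp\psi)\imp(\Box\phi\imp\Box\psi) \\
(A4) & K_a\phi\imp\phi \\
(A5) & K_a\phi\imp K_aK_a\phi \\
(A6) & \phi\imp K_a\neg K_a\neg\phi \\
(A7) & [\phi]p\eq(\phi\imp p) \\
(A8)^* & [\phi]\bot\eq\neg\phi \\
(A9) & [\phi]\neg\psi\eq(\phi\imp\neg[\phi]\psi) \\
(A10)^* & [\phi](\psi\vee\chi)\eq([\phi]\psi\vee[\phi]\chi) \\
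(A11) & [\phi]K_a\psi\eq(\phi\imp K_a[\phi]\psi) \\
(A12)^* & [\phi][\psi]\chi\eq[\neg[\phi]\neg\psi]\chi \\
(A13) & \Box\phi\imp[\theta]\phi, \text{ for epistemic } \theta \\[1ex]
(R0) & \text{from } \phi \text{ and } \phi\imp\psi \text{ infer } \psi \\
(R1) & \text{from } \phi \text{ infer } K_a\phi \\
(R2) & \text{from } \phi \text{ infer } [\psi]\phi \\
(R3)^* & \text{from } \phi \text{ infer } \Box\phi \\
(R4) & \text{from } \xi([\theta]\phi) \text{ for all epistemic } \theta \text{ infer } \xi(\Box\phi)
\end{array} \]
$APAL^-$ is defined in the same way, with the starred items left out.
\end{definition}
As $APAL^-\subseteq APAL$, it is enough to prove that $APAL^-$ is complete.

\section{Canonical model}\label{sec.canonical}

\begin{definition}[Theory]
A \emph{theory} is a set of formulas that includes $APAL^-$ and is closed under $(R0)$ and $(R4)$. A theory $x$ is \emph{maximal consistent} if for every formula $\phi$ we have $\neg\phi\in x$ iff $\phi\notin x$.
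\end{definition}
Note that $APAL^-$ is itself a theory. By $(A0)$ and $(R0)$, theories are closed under propositional reasoning. In particular, a theory containing a formula and its negation contains every formula. Also, a maximal consistent theory omits $\bot$, and it contains $\phi\vee\psi$ iff it contains $\phi$ or $\psi$.

\begin{lemma}\label{lem.theories}
If $x$ is a theory, $\phi$ a formula and $a$ an agent, then the following are theories:
\[ x+\phi=\{\psi:\phi\imp\psi\in x\}, \quad K_ax=\{\psi:K_a\psi\in x\}, \quad [\phi]x=\{\psi:[\phi]\psi\in x\}. \]
\end{lemma}
\begin{proof}
Each set has the form $y=\{\psi:O\psi\in x\}$, where the prefix $O$ is ``$\phi\imp$'', ``$K_a$'' or ``$[\phi]$''. If $\psi\in APAL^-$, then $O\psi\in APAL^-$, by propositional reasoning, $(R1)$ or $(R2)$ respectively. So $y$ includes $APAL^-$. The formula $O(\psi\imp\chi)\imp(O\psi\imp O\chi)$ is an instance of $(A0)$, $(A1)$ or $(A2)$. So $y$ is closed under $(R0)$. If $\xi$ is a necessity form, then $O\xi$ is one too. So $y$ inherits closure under $(R4)$ from $x$.
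\end{proof}

\begin{lemma}[Lindenbaum Lemma]\label{lem.lindenbaum}
If $x$ is a theory and $\phi\notin x$, then there is a maximal consistent theory $y\supseteq x$ with $\phi\notin y$.
\end{lemma}
\begin{proof}
If a theory $z$ omits $\gamma$, then by propositional reasoning the theory $z+\neg\gamma$ includes $z$, contains $\neg\gamma$, and omits $\bot$.

Let $\Gamma_0,\Gamma_1,\dots$ list all singleton sets of formulas and all premise sets of instances of $(R0)$ and $(R4)$. There are only countably many, since an instance of $(R4)$ is determined by a necessity form and a formula. Put $x_0=x+\neg\phi$. If $\Gamma_n\subseteq x_n$, put $x_{n+1}=x_n$. Otherwise choose $\gamma\in\Gamma_n\setminus x_n$ and put $x_{n+1}=x_n+\neg\gamma$. This gives an increasing chain of theories omitting $\bot$. Its union $y$ therefore contains no formula together with its negation. Moreover $x\subseteq y$ and $\neg\phi\in y$, so $\phi\notin y$. By construction, for each $n$,
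\[ \Gamma_n\subseteq x_n, \quad\text{or}\quad \neg\gamma\in y \text{ for some } \gamma\in\Gamma_n. \]
For the singletons, this shows that $y$ contains each formula or its negation. If $\Gamma_n\subseteq y$ is the premise set of an instance of $(R0)$ or $(R4)$, the second alternative is impossible. So the premises lie in the theory $x_n$, and the conclusion lies in $x_n\subseteq y$. Thus $y$ is a maximal consistent theory.
\end{proof}

\begin{definition}[Canonical model]
Let $\m^c=(W^c,R^c,V^c)$, where $W^c$ consists of the maximal consistent theories, $xR^c_ay$ means $K_ax\subseteq y$, and $V^c(p)=\{x\in W^c:p\in x\}$.
\end{definition}

\begin{lemma}\label{lem.canonical}
$\m^c$ is a model. For $x\in W^c$, we have $K_a\phi\in x$ iff $\phi\in y$ for all $y$ with $xR^c_ay$.
\end{lemma}
\begin{proof}
The relation $R^c_a$ is reflexive by $(A4)$. For transitivity, let $xR^c_ay$, $yR^c_az$ and $K_a\phi\in x$. By $(A5)$, $K_aK_a\phi\in x$, so $K_a\phi\in y$ and $\phi\in z$. For symmetry, let $xR^c_ay$ and $\phi\notin x$. Then $\neg\phi\in x$, so $K_a\neg K_a\neg\neg\phi\in x$ by $(A6)$, and $\neg K_a\neg\neg\phi\in y$. Hence the theory $K_ay$ omits $\neg\neg\phi$, and so it omits $\phi$. This shows $K_ay\subseteq x$.

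In the second claim, the direction from left to right is the definition of $R^c_a$. The other direction is Lemma~\ref{lem.lindenbaum} for the theory $K_ax$.
\end{proof}

\section{Completeness}

The next definition records all that we need to know about the canonical model.

\begin{definition}[Labelling]
A \emph{labelling} of a model $\m=(W,R,V)$ is a function $\ell$ from $W$ to theories such that, for all worlds $w$, atoms $p$, agents $a$ and formulas $\chi$,
\[ \begin{array}{llcl}
(L1) & p\in\ell(w) &\text{iff}& w\in V(p), \\
(L2) & \neg\chi\in\ell(w) &\text{iff}& \chi\notin\ell(w), \\
(L3) & K_a\chi\in\ell(w) &\text{iff}& \chi\in\ell(v) \text{ for all } v\in W \text{ with } wR_av.
\end{array} \]
\end{definition}
Condition $(L2)$ says that the labels are maximal consistent. By the definition of $\m^c$ and Lemma~\ref{lem.canonical}, the identity function is a labelling of $\m^c$. The three conditions survive an announcement because of the three axioms $(A7)$, $(A9)$ and $(A11)$.

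\begin{lemma}[Update Lemma]\label{lem.update}
Let $\ell$ be a labelling of $\m=(W,R,V)$, and let $\phi$ be a formula such that $\tr{\phi}^\m=\{w:\phi\in\ell(w)\}$. For $w\in W$ put $\ell'(w)=[\phi]\ell(w)$.
\begin{enumerate}
\item If $w\notin\tr{\phi}^\m$, then $\ell'(w)$ contains every formula.
\item The restriction of $\ell'$ to $\tr{\phi}^\m$ is a labelling of $\m^\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\ell'(w)$ is a theory, by Lemma~\ref{lem.theories}.

1. Here $\neg\phi\in\ell(w)$, so $\ell(w)$ contains every implication with antecedent $\phi$. By $(A9)$, $\ell'(w)$ contains every negated formula. It thus contains both $\neg\bot$ and $\neg\neg\bot$, and hence every formula.

2. Let $w\in\tr{\phi}^\m$, so that $\phi\in\ell(w)$. Then $(A7)$, $(A9)$ and $(A11)$ give the first step in each of the following lines, and $(L1)$, $(L2)$ and $(L3)$ for $\ell$ give the second.
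\[ \begin{array}{rcrcl}
p\in\ell'(w) &\text{iff}& p\in\ell(w) &\text{iff}& w\in V(p), \\
\neg\chi\in\ell'(w) &\text{iff}& \neg[\phi]\chi\in\ell(w) &\text{iff}& \chi\notin\ell'(w), \\
K_a\chi\in\ell'(w) &\text{iff}& K_a[\phi]\chi\in\ell(w) &\text{iff}& \chi\in\ell'(v) \text{ for all } v\in W \text{ with } wR_av.
\end{array} \]
By item~1, the last condition is unchanged if $v$ ranges over $\tr{\phi}^\m$ only. So these lines are $(L1)$, $(L2)$ and $(L3)$ for $\m^\phi$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem.truth}
For every formula $\phi$, every model $\m$ and every labelling $\ell$ of $\m$,
\[ \tr{\phi}^\m=\{w:\phi\in\ell(w)\}. \]
\end{lemma}
\begin{proof}
Call $\phi$ \emph{good} if the equation holds for all models and all their labellings. We show that each construct of the language, applied to good formulas, yields a good formula. So let $\phi$ and $\psi$ be any good formulas, let $\ell$ be a labelling of $\m$, and let $w$ be a world of $\m$.

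\medskip\noindent
{\bf Cases $p$, $\bot$, $\neg\phi$, $\phi\vee\psi$, $K_a\phi$.}
For $p$, $\neg\phi$ and $K_a\phi$, conditions $(L1)$, $(L2)$ and $(L3)$ say that membership in the labels obeys the semantic clause. The same holds for $\bot$ and $\phi\vee\psi$, because $\ell(w)$ is maximal consistent. These five cases already show that every epistemic formula is good.

\medskip\noindent
{\bf Case $[\phi]\psi$.}
As $\phi$ is good, Lemma~\ref{lem.update} applies. If $w\notin\tr{\phi}^\m$, then $[\phi]\psi$ is true at $w$, and it belongs to $\ell(w)$ by item~1. If $w\in\tr{\phi}^\m$, then
\[ [\phi]\psi\in\ell(w) \quad\text{iff}\quad \psi\in\ell'(w) \quad\text{iff}\quad w\in\tr{\psi}^{\m^\phi} \quad\text{iff}\quad w\in\tr{[\phi]\psi}^\m. \]
The middle step holds because $\psi$ is good and, by item~2, $\ell'$ labels $\m^\phi$.

\medskip\noindent
{\bf Case $\Box\psi$.}
Every epistemic $\theta$ is good, and so is $\psi$. By the previous case, every $[\theta]\psi$ is good. Therefore
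\[ \begin{array}{rcl}
\Box\psi\in\ell(w) &\text{iff}& [\theta]\psi\in\ell(w) \text{ for all epistemic } \theta \\
&\text{iff}& w\in\tr{[\theta]\psi}^\m \text{ for all epistemic } \theta \\
&\text{iff}& w\in\tr{\Box\psi}^\m.
\end{array} \]
The first step is $(A13)$ in one direction, and closure of $\ell(w)$ under $(R4)$, with $\xi=\sharp$, in the other.
\end{proof}

\begin{proposition}[Completeness]\label{prop.complete}
Every valid formula belongs to $APAL^-$, and hence to $APAL$. More generally, if $\Gamma$ entails $\phi$, then $\phi$ belongs to every theory that includes $\Gamma$.
\end{proposition}
\begin{proof}
Suppose that a theory $x$ includes $\Gamma$ and omits $\phi$. By Lemma~\ref{lem.lindenbaum}, some $y\in W^c$ does the same. By Lemma~\ref{lem.truth} for the identity labelling of $\m^c$, all members of $\Gamma$ are true at $y$ and $\phi$ is false at $y$. So $\Gamma$ does not entail $\phi$. For the first claim, take $\Gamma=\emptyset$ and $x=APAL^-$.
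\end{proof}

\section{Conclusion}

Once the Truth Lemma is stated for all labelled models, its proof follows the definition of truth clause by clause. Of the seven announcement cases in \cite{simple}, those for $[\phi]p$, $[\phi]\neg\psi$ and $[\phi]K_a\psi$ have become the three displayed lines in the proof of the Update Lemma, which involves no induction. The other four, among them $[\phi][\psi]\chi$ and $[\phi]\Box\psi$, do not arise, and there is nothing left for a complexity measure to do.

The argument also gives completeness without the starred axioms and rule, in particular without the composition axiom $(A12)$. That $(A3)$, $(A8)$ and $(R3)$ can be dropped was already noted in \cite{simple}. Finally, all we used about the range of the quantifier is that its members are shown to be good before the case of $\Box$ is reached, and this is so for every formula without $\Box$. The proof therefore remains correct if the epistemic formulas are replaced, in the semantics of $\Box$, in $(A13)$ and in $(R4)$, by any fixed set of formulas without $\Box$.

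\end{document}
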